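\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,dsfont,booktabs}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\newcommand{\1}{\mathds{1}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\hmu}{\widehat{\mu}}
\newcommand{\cvd}{\overset{d}{\longrightarrow}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Diam}{Diam}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prp}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\title{A Short Proof of the Asymptotic Normality of Infinite Centered Random
Forests, with a Corrected Constant}
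\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Centered random forests are simple enough for their fluctuations to be computed
exactly. Mayala, Scornet, Tillier and Wintenberger stated a Central Limit
Theorem (CLT) for the Infinite Centered Random Forest (ICRF), with an explicit
rate and variance. We give a short proof that uses no theory of U-statistics.
The updating formula for a sample mean and the Efron--Stein inequality reduce
the forest to a sum of independent variables, and one Fourier integral gives
the variance of that sum. The argument needs no upper bound on the subsample
size and allows non-uniform covariates. It confirms the stated rate, but shows
that the stated constant is too small in every dimension $d\ge2$. The correct
value is $d^{d/2}(4\pi)^{-(d-1)/2}$ times the $(d-1)$-th central Delannoy
number. Exact limiting variances for rebalanced and debiased forests follow.
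\end{abstract}

\section{Introduction}

\subsection{Motivation and context}

Given $n$ independent copies of a pair $(X,Y)\in[0,1]^d\times\{0,1\}$, a random
forest \citep{breiman2001} estimates the regression function
\[
\mu(\x):=\P(Y=1\mid X=\x)
\]
by averaging randomized trees. If the average runs over all subsamples of size
$s$ and over the whole law of the randomization, the forest is a U-statistic of
order $s$. This observation underlies the CLTs of \citet{mentch2016},
\citet{wager2018} and \citet{peng2022}, whose normalizations are in general not
explicit.

\citet{mayala2025} made the normalization explicit for centered trees, which
are grown by halving cells $k$ times in random directions. Their main result
(Theorems 2.4 and 2.5 there) says that the ICRF is asymptotically Gaussian, with
variance equivalent to a constant times $2^k/(nk^{(d-1)/2})$. Their proof starts
from a CLT for U-statistics of growing order \citep{mayala2024}. To apply it,
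they expand the conditional expectation of a tree given one observation, and
estimate the variance $V_1^s$ of this conditional expectation by Gaussian
approximation of multinomial laws, truncation and Riemann sums. The purpose of
the present paper is to reach the CLT by a more direct route.

Sections~\ref{sec:contrib} and~\ref{sec:related} describe the argument and its
sources. Section~\ref{sec:icrf} defines the forest and states the two CLTs.
Section~\ref{sec:imb} applies them to imbalanced data, and
Section~\ref{sec:num} checks the constant numerically. The whole proof of the
two CLTs is in Appendix~\ref{app:main}. Appendices~\ref{app:const}
and~\ref{app:imb} treat the comparison of constants and the application.

\subsection{Main contributions}\label{sec:contrib}

Our proof rests on the fact that adding a label $Y$ to a leaf with $N$ labels of
mean $T$ changes the mean by exactly $(Y-T)/(N+1)$. Replacing $N+1$ and $T$ by
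their population counterparts defines a linear statistic. The Efron--Stein
inequality bounds the whole error of this replacement in one step. Hence no
Hoeffding decomposition is needed, and neither $V_1^s$ nor the variance of a
tree has to be computed. What remains is the mean overlap of two independent
leaves, which we obtain by dominated convergence. Beyond standard analysis, the
only results used without proof are the Efron--Stein inequality and Lyapunov's
CLT.

The shorter proof also gives more. The CLT around the mean holds as soon as
$k\to\infty$ and $s/2^k\to\infty$. The condition
$n2^k/(s^2k^{(d-1)/2})\to\infty$ disappears from both theorems, so that $s=n$ is
allowed. The covariate may have any positive Lipschitz density, so the
rebalanced forest needs no separate analysis.

One part of the original statement has to be changed. The constant printed in
\citet{mayala2025} is incorrect, and their two theorems fail as printed whenever
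$0<\mu(\x)<1$ (Proposition~\ref{prp:const}). We prove them with the correct
constant, which is given in \eqref{eq:C}.

\subsection{Related Work}\label{sec:related}

\paragraph{Centered Random Forests.}
The model is due to \citet{breiman2004}. \citet{biau2012} bounded its variance
by the mean overlap of two leaves, keeping the average over trees inside the
square. We use the same idea for the linearization error. \citet{scornet2016}
developed the kernel point of view. The overlap identity \eqref{eq:overlap} is
taken from \citet{klusowski2021}, who deduced from it an upper bound of the
right order.

Apart from \citet{mayala2025}, the closest result is Proposition 3.5 of
\citet{neumeyer2025}, a pointwise CLT obtained from their U-statistic analysis
of confidence bands. It allows more general splitting rules and is normalized by
the second moment of the kernel $\kappa$ in \eqref{eq:h}. It does not contain
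the theorems below. The noise there is independent of $X$, the ratio $s/n$ stays
away from $1$, and for the present trees one of its conditions amounts to
$s/(2^kk^{(d-1)/2})\to\infty$. Our linear statistic is, up to its centering, the
leading term in both of these papers. What is new here is the treatment of the
remainder and the evaluation of the constant.

\paragraph{Probabilistic tools.}
The work of \citet{efron1981} has been applied to forests before, notably by
\citet{wager2018} and, for Mondrian forests, by \citet{cattaneo2023}. Our
Fourier computation is the classical proof of the local limit theorem
\citep{spitzer1976}. Its value at the origin agrees with the count of abelian
squares in \citet{richmond2009}. The lattice sum \eqref{eq:lattice} is a value
of the known growth series of the root lattice $A_{d-1}$
\citep{baake1997,conway1997}. We include both computations, since they take only
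a few lines.

\medskip
\noindent\textbf{Notation}: Throughout, $d\ge2$ and $\x\in[0,1]^d$ are fixed, and
\[
r:=d-1,\qquad \tau_k:=2^kk^{-r/2},\qquad \beta:=\frac{d\log2}{1+d\log2}.
\]
We write $\vol$ for Lebesgue measure and $\mathcal B(m,p)$ for a binomial
variable. Diameters and Lipschitz constants refer to the max norm. The law
$\mathcal N(0,0)$ is the point mass at $0$. Implied constants depend only on $d$
and on the law of the data, unless stated otherwise.

\section{Infinite Centered Random Forests (ICRF)}\label{sec:icrf}

\subsection{Preliminaries}

Let $Z_i=(X_i,Y_i)$, $1\le i\le n$, be independent copies of $Z=(X,Y)$. A
centered tree of depth $k$ is built independently of the data, in $k$ rounds,
starting from the cell $[0,1]^d$. In each round, every cell draws an independent
uniform direction in $\{1,\dots,d\}$ and is cut in half along it. Points on the
cut go to the lower half.

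Only the leaf $A$ containing $\x$ matters. Let
$[0,1]=I_j(0)\supset I_j(1)\supset\cdots$ be the successive halves that contain
$x_j$, and let $K_j$ be the number of cuts in direction $j$ on the path to $A$.
Then
\begin{equation}\label{eq:leaf}
A=I_1(K_1)\times\dots\times I_d(K_d),\qquad \vol(A)=2^{-k},
\end{equation}
and $K=(K_1,\dots,K_d)$ is multinomial with $k$ trials and equal probabilities.
We write $\E_A$ for the average over $A$ alone, which is a finite sum. For
$S\subset\{1,\dots,n\}$, the tree predicts
\[
T_A(S):=\frac{\sum_{i\in S}Y_i\1\{X_i\in A\}}{\sum_{i\in S}\1\{X_i\in A\}},
\qquad\text{with } 0/0:=0.
\]

\begin{dfn}[ICRF]
For $1\le s\le n$, the ICRF estimator at $\x$ is
\[
\hmu_s(\x):=\binom ns^{-1}\sum_{|S|=s}\E_A[T_A(S)].
\]
\end{dfn}

\subsection{Asymptotic normality of ICRF}

The parameters $s$ and $k$ depend on $n$, and limits are taken as $n\to\infty$.
We work under three conditions.

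\begin{enumerate}
\item[\textbf{(H0$'$)}] \textbf{Covariates:} $X$ has a positive Lipschitz
density $f$ on $[0,1]^d$.
\item[\textbf{(H1)}] \textbf{Smoothness:} $\mu$ is $L$-Lipschitz.
\item[\textbf{(G0)}] \textbf{Tree complexity:} $k\to\infty$ and
$s/2^k\to\infty$.
\end{enumerate}

The limiting variance is the product of $v(\x):=\mu(\x)(1-\mu(\x))/f(\x)$ and
\begin{equation}\label{eq:C}
C_\star(d):=\frac{d^{d/2}}{(4\pi)^{(d-1)/2}}\,D_{d-1},
\qquad\text{where}\quad D_r:=\sum_{j=0}^r\binom rj\binom{r+j}{j}.
\end{equation}
The integers $D_1,D_2,D_3,\ldots=3,13,63,\ldots$ are the central Delannoy
numbers.

\begin{thm}\label{th:mean}
Under \textbf{(H0$'$)}, \textbf{(H1)} and \textbf{(G0)},
\[
\sqrt{\frac{nk^{(d-1)/2}}{2^k}}\,\big(\hmu_s(\x)-\E[\hmu_s(\x)]\big)
\cvd\mathcal N\big(0,C_\star(d)\,v(\x)\big),
\]
and the variance of the left-hand side tends to $C_\star(d)\,v(\x)$.
\end{thm}

To center at $\mu(\x)$, the leaves must also be small enough and rarely empty.

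\begin{thm}\label{th:mu}
Assume \textbf{(H0$'$)}, \textbf{(H1)}, \textbf{(G0)} and
\begin{equation}\label{eq:cond}
\frac{s}{k2^k}\to\infty,\qquad
2^kk^{-\frac{d-1}2}\,n^{-\frac{d\log2}{1+d\log2}}\to\infty.
\end{equation}
Then
\[
\sqrt{\frac{nk^{(d-1)/2}}{2^k}}\,\big(\hmu_s(\x)-\mu(\x)\big)
\cvd\mathcal N\big(0,C_\star(d)\,v(\x)\big).
\]
\end{thm}

Both theorems are proved in Appendix~\ref{app:main}. They cover every case of
Theorems 2.4 and 2.5 of \citet{mayala2025}. Indeed, those theorems assume $f=1$,
\textbf{(H1)}, $k\to\infty$, the first condition in \eqref{eq:cond} and
$n\tau_k/s^2\to\infty$, and Theorem 2.5 also assumes the second condition in
\eqref{eq:cond}. In place of $C_\star(d)$, however, they have
\[
C(d):=\frac{2\,\Gamma(r)}{(\log2)^r\,\Gamma(r/2)}\,\E\big[\|\Theta\|_1^{-r}\big],
\]
where $\Theta$ is uniform on the Euclidean unit sphere of
$H:=\{y\in\mathbb R^d:\sum_jy_j=0\}$. The next result, proved in
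Appendix~\ref{app:const}, shows that the two constants never agree.

\begin{prp}\label{prp:const}
For every $d\ge2$,
\[
C(d)=\frac{\sqrt d}{(4\pi)^{r/2}(\log 2)^r}\binom{2r}{r}<C_\star(d).
\]
\end{prp}

The discrepancy arises in the proof of Proposition A.9 of \citet{mayala2025}. A
lattice sum with weights $2^{-\|m\|_1/2}$ is replaced there by an integral. These
weights change by a fixed factor between neighboring lattice points, so the
relative error does not vanish as $k$ grows. In addition, Gaussian variables of
variance $1/d$ are later treated as having variance $1$. Neither point affects
the rate.

\section{ICRFs for imbalanced classification}\label{sec:imb}

Suppose that $p:=\P(Y=1)\in(0,1)$, and fix $p'\in(0,1)$. The rebalanced pair
$(X',Y')$ has the same class-conditional laws as $(X,Y)$, but $\P(Y'=1)=p'$.
Let $f_{X'}$ and $\mu'$ be its covariate density and regression function, and
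let $\hmu_{\mathrm{RB},s}$ be the ICRF built on $n'\le n$ independent copies of
it. The importance sampling estimator of \citet{mayala2024,mayala2025} is
\[
\hmu_{\mathrm{IS},s}(\x):=g\big(\widehat p,\hmu_{\mathrm{RB},s}(\x)\big),\qquad
g(q,u):=\frac{q(1-p')u}{p'(1-q)(1-u)+q(1-p')u},
\]
where $\widehat p:=n^{-1}\sum_{i=1}^nY_i$.

\begin{cor}\label{cor:imb}
Assume the conditions of Theorem~\ref{th:mu}, with $n'$ in place of $n$. Then
\begin{align*}
\sqrt{n'/\tau_k}\,\big(\hmu_{\mathrm{RB},s}(\x)-\mu'(\x)\big)
&\cvd\mathcal N\Big(0,C_\star(d)\frac{\mu'(\x)(1-\mu'(\x))}{f_{X'}(\x)}\Big),\\
\sqrt{n'/\tau_k}\,\big(\hmu_{\mathrm{IS},s}(\x)-\mu(\x)\big)
&\cvd\mathcal N\big(0,C_\star(d)\,v(\x)\,\rho(\x)\big),
\end{align*}
where
\[
\rho(\x):=\frac p{p'}\,(1-\mu(\x))+\frac{1-p}{1-p'}\,\mu(\x).
\]
\end{cor}

The proof is in Appendix~\ref{app:imb}. These limits replace the two-sided
variance bounds in Theorem 3.2 and Corollary 3.4 of \citet{mayala2025}. Suppose,
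as in their Theorem 3.5, that both class-conditional densities are Lipschitz
with values in $[b_1,b_2]\subset(0,\infty)$. Then \textbf{(H0$'$)} and
\textbf{(H1)} hold, and $\mu\le pb_2/b_1$. Hence $\rho(\x)=O(p)$, with a constant
that depends only on $p'$ and $b_2/b_1$. For $n'=n$, this is the variance
reduction stated in that theorem.

\section{Numerical illustrations}\label{sec:num}

Let $A'$ be an independent copy of $A$. Both here and in \citet{mayala2025}, the
constant enters as the limit of $u_k:=2^kk^{r/2}\,\E[\vol(A\cap A')]$. For $d=2$,
identity \eqref{eq:overlap} below gives the finite sum
\[
u_k=\frac{\sqrt k}{4^k}\sum_{m=-k}^k\binom{2k}{k+m}2^{-|m|}.
\]
Its values are $u_5\simeq1.17$, $u_{10}\simeq1.33$ and $u_{100}\simeq1.63$. All
three exceed $C(2)$, and they approach $C_\star(2)=3/\sqrt\pi$.
Table~\ref{tab} compares the constants in low dimensions.

\begin{table}[h]
\centering
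\begin{tabular}{lccc}
\toprule
& $d=2$ & $d=3$ & $d=4$\\
\midrule
$C(d)$ & 1.15 & 1.72 & 2.70\\
$C_\star(d)$ & 1.69 & 5.38 & 22.63\\
\bottomrule
\end{tabular}
\caption{The printed constant and the corrected constant.}\label{tab}
\end{table}

\appendix

\section{Proof of Theorem~\ref{th:mean} and Theorem~\ref{th:mu}}\label{app:main}

For each possible leaf $A$, let $p_A:=\P(X\in A)$ and
$\mu_A:=\P(Y=1\mid X\in A)$. Let $\lambda:=s\min_Ap_A$ be the smallest expected
number of subsampled points in such a leaf. Define
\begin{equation}\label{eq:h}
\kappa(\z):=\E_A\Big[\frac{\1\{\z\in A\}}{p_A}\Big],\qquad
h(\z,y):=\E_A\Big[\frac{\1\{\z\in A\}}{p_A}\,(y-\mu_A)\Big].
\end{equation}
Then $\E[h(Z)]=0$ and $|h(Z)|\le\kappa(X)$. Let $A',A''$ be independent copies of
$A$, with cut counts $K',K''$. Since $K_j$ is binomial with parameters $k$ and
$1/d$,
\begin{equation}\label{eq:diam}
\E[\Diam A]\le\sum_{j=1}^d\E[2^{-K_j}]=d\Big(1-\frac1{2d}\Big)^k
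\le d\,e^{-k/(2d)}.
\end{equation}

\subsection{Main steps of the proof}

The theorems follow from two propositions, proved in
Appendices~\ref{app:lin} and~\ref{app:overlap}.

\begin{prp}[\textbf{Linearization}]\label{prp:lin}
The remainder $R:=\hmu_s(\x)-\frac1n\sum_{i=1}^nh(Z_i)$ satisfies
\[
\Var(R)\le\frac{9\,\E[\kappa(X)^2]}{n\lambda}.
\]
\end{prp}

\begin{prp}[\textbf{Overlap of leaves}]\label{prp:overlap}
As $k\to\infty$,
\begin{itemize}
\item[i)] $\E[\vol(A\cap A')]\sim C_\star(d)\,2^{-k}k^{-r/2}$;
\item[ii)] $\E[\vol(A\cap A'\cap A'')]=O(2^{-k}k^{-r})$.
\end{itemize}
\end{prp}

\begin{proof}[Proof of Theorem~\ref{th:mean}]
The normalizing factor is $\sqrt{n/\tau_k}$. As $p_A\ge2^{-k}\min f$, we have
$\lambda\to\infty$ and $\kappa(\z)\le2^k\,\P(\z\in A)/\min f$. By Fubini's
theorem, the two expectations in Proposition~\ref{prp:overlap} equal
$\int\P(\z\in A)^q\,d\z$ for $q=2,3$. Since $f$ is bounded,
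\[
\E[\kappa(X)^2]=O(\tau_k),\qquad \E[\kappa(X)^3]=O(\tau_k^2).
\]
Proposition~\ref{prp:lin} now gives $(n/\tau_k)\Var(R)=O(1/\lambda)\to0$. It is
therefore enough to prove both assertions for $\sum_{i=1}^n\xi_i$, where the
variables $\xi_i:=h(Z_i)/\sqrt{n\tau_k}$ are independent and centered.

Write $h^2$ as an average over $(A,A')$ and condition on $X$. This yields
\[
\E[h(Z)^2]=4^k\,\E\int_{A\cap A'}
\frac{\mu(\z)(1-\mu(\z))+(\mu(\z)-\mu_A)(\mu(\z)-\mu_{A'})}
{(2^kp_A)(2^kp_{A'})}\,f(\z)\,d\z .
\]
The numbers $2^kp_A$ and $\mu_A$ are averages of $f$ and of $\mu$ over $A$, and
both leaves contain $\x$. By \textbf{(H0$'$)} and \textbf{(H1)}, the integrand is
thus $v(\x)+O(\Diam A+\Diam A')$, uniformly. Using $\vol(A\cap A')\le2^{-k}$,
then \eqref{eq:diam} and Proposition~\ref{prp:overlap}~i), we get
\[
\E[h(Z)^2]=4^kv(\x)\,\E[\vol(A\cap A')]+O\big(2^ke^{-k/(2d)}\big)
=\tau_k\big(C_\star(d)v(\x)+o(1)\big).
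\]
Since $\tau_k\le2^k=o(n)$, it follows that
\[
\sum_{i=1}^n\E[\xi_i^2]\to C_\star(d)v(\x),\qquad
\sum_{i=1}^n\E[|\xi_i|^3]\le\frac{n\,\E[\kappa(X)^3]}{(n\tau_k)^{3/2}}
=O\big(\sqrt{\tau_k/n}\big)\to0.
\]
We conclude by Lyapunov's CLT, or by Chebyshev's inequality if $v(\x)=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:mu}]
Fix $A$ and $S$ with $|S|=s$. Given which observations fall in $A$, their labels
are independent Bernoulli variables with mean $\mu_A$. Hence
$\E[T_A(S)]=\mu_A(1-(1-p_A)^s)$. Average over $A$. As $\lambda/k\to\infty$ by
\eqref{eq:cond}, the bound \eqref{eq:diam} gives
\[
\big|\E[\hmu_s(\x)]-\mu(\x)\big|\le L\,\E[\Diam A]+e^{-\lambda}
=O\big(e^{-k/(2d)}\big).
\]
Moreover $1/\beta=1+1/(d\log2)>1$, so the second condition in \eqref{eq:cond}
yields
\[
\frac n{\tau_k}\,e^{-k/d}=nk^{r/2}2^{-k/\beta}
\le\big(\tau_kn^{-\beta}\big)^{-1/\beta}\to0 .
\]
The bias is thus $o(\sqrt{\tau_k/n})$, and Theorem~\ref{th:mean} applies.
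\end{proof}

\begin{rem}
Proposition~\ref{prp:overlap}~ii) serves only to enlarge the range of
parameters. Under the original assumption $n\tau_k/s^2\to\infty$, we have
$|\xi_i|=O(2^k/\sqrt{n\tau_k})=o(1)$ uniformly, and Lyapunov's condition is
immediate. The behavior of $V_1^s$ is a by-product of the proof. The H\'ajek
projection of $\hmu_s(\x)$ has variance $s^2V_1^s/n$. Projecting leaves
$\sum_ih(Z_i)$ unchanged and does not increase $\Var(R)$, so
$s^2V_1^s/\tau_k\to C_\star(d)v(\x)$.
\end{rem}

\subsection{Preliminary results}

We use the Efron--Stein inequality in the following form
\citep[Theorem 3.1]{boucheron2013}. If $R$ is a square-integrable function of
independent variables $Z_1,\dots,Z_n$, and each $R^{(i)}$ is a square-integrable
function of $(Z_j)_{j\ne i}$, then
\begin{equation}\label{eq:ES}
\Var(R)\le\sum_{i=1}^n\E\big[(R-R^{(i)})^2\big].
\end{equation}

\begin{lem}[\textbf{Binomial estimates}]\label{lem:bin}
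Let $N\sim\mathcal B(s-1,q)$, with $t:=sq>0$. Given $N$, let $T$ be the mean of
$N$ independent Bernoulli variables with parameter $u$, and let $T=0$ if $N=0$.
Then
\[
\E\Big[\Big(\frac t{N+1}-1\Big)^2\Big]\le\frac4t,\qquad
\E[(T-u)^2]\le\frac1t.
\]
\end{lem}

\begin{proof}
Absorbing the denominator into the binomial coefficient gives, for $j\ge1$,
\[
M_j:=\E\Big[\frac1{(N+1)\cdots(N+j)}\Big]
=\frac{\P(\mathcal B(s-1+j,q)\ge j)}{s(s+1)\cdots(s+j-1)\,q^j}\le t^{-j}.
\]
In particular $tM_1=1-(1-q)^s\ge1-e^{-t}$. Since
\[
\frac1{(N+1)^2}\le\frac1{(N+1)(N+2)}+\frac3{(N+1)(N+2)(N+3)},
\]
the first expectation is at most
$t^2(M_2+3M_3)-2tM_1+1\le3/t+2e^{-t}\le4/t$. Next, $\E[(T-u)^2\mid N]$ equals
$u(1-u)/N$ if $N\ge1$ and $u^2$ if $N=0$. In both cases it is at most $1/(N+1)$,
whose mean is $M_1\le1/t$.
\end{proof}

\subsection{Linearization of the forest}\label{app:lin}

\begin{proof}[Proof of Proposition~\ref{prp:lin}]
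For an index set $S$ of any size, put
\[
R_A(S):=T_A(S)-\frac1{sp_A}\sum_{i\in S}\1\{X_i\in A\}(Y_i-\mu_A).
\]
Each index lies in a fraction $s/n$ of the subsets of size $s$, so
$R=\binom ns^{-1}\sum_{|S|=s}\E_A[R_A(S)]$. Define $R^{(i)}$ by the same formula
with $R_A(S\setminus\{i\})$ in place of $R_A(S)$. By \eqref{eq:ES} and symmetry,
$\Var(R)\le n\,\E[(R-R^{(1)})^2]$.

Only the sets $S\ni1$ contribute to $R-R^{(1)}$. Fix such a set and a leaf $A$.
Let $T:=T_A(S\setminus\{1\})$, and let $N$ count the indices
$i\in S\setminus\{1\}$ with $X_i\in A$. The updating formula
\[
T_A(S)-T=\1\{X_1\in A\}\,\frac{Y_1-T}{N+1}
\]
holds for every $N$, including $N=0$. Therefore
\[
R_A(S)-R_A(S\setminus\{1\})=\frac{\1\{X_1\in A\}}{sp_A}
\Big[\Big(\frac{sp_A}{N+1}-1\Big)(Y_1-T)+\mu_A-T\Big].
\]
The bracket is at most $|sp_A/(N+1)-1|+|T-\mu_A|$ in absolute value. This bound
is independent of $Z_1$, and by Lemma~\ref{lem:bin} its $L^2$ norm is at most
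$3/\sqrt\lambda$. Apply Minkowski's inequality, conditionally on $Z_1$, to the
average over $S$ and $A$:
\[
\E\big[(R-R^{(1)})^2\mid Z_1\big]^{1/2}
\le\frac sn\,\E_A\Big[\frac{\1\{X_1\in A\}}{sp_A}\Big]\frac3{\sqrt\lambda}
=\frac{3\,\kappa(X_1)}{n\sqrt\lambda}.
\]
Squaring, taking expectations and multiplying by $n$ gives the result.
\end{proof}

\subsection{Equivalent of the overlap}\label{app:overlap}

\begin{proof}[Proof of Proposition~\ref{prp:overlap}]
i) The intervals in \eqref{eq:leaf} are nested and $\sum_jK_j=\sum_jK'_j=k$, so
\begin{equation}\label{eq:overlap}
\vol(A\cap A')=2^{-\sum_j\max(K_j,K'_j)}=2^{-k}\,2^{-\|K-K'\|_1/2}.
\end{equation}
With $\Lambda:=\{m\in\mathbb Z^d:\sum_jm_j=0\}$, this gives
\begin{equation}\label{eq:sum}
2^kk^{r/2}\,\E[\vol(A\cap A')]
=\sum_{m\in\Lambda}2^{-\|m\|_1/2}\;k^{r/2}\,\P(K-K'=m).
\end{equation}

The vectors $K$ and $K-K'$ are determined by their first $r$ coordinates. These
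have characteristic functions $\varphi^k$ and $|\varphi|^{2k}$ respectively,
where $\varphi(\theta):=d^{-1}\sum_{j=1}^de^{\mathrm i\theta_j}$ for
$\theta\in[-\pi,\pi]^r$ and $\theta_d:=0$. We have
\[
1-|\varphi(\theta)|^2=\frac1{d^2}\sum_{j,l=1}^d\big(1-\cos(\theta_j-\theta_l)\big)
=\theta^\top Q\theta+O(\|\theta\|_2^4),
\]
where $Q$ is the $r\times r$ matrix with entries $\1\{j=l\}/d-1/d^2$. Its
eigenvalues are $1/d^2$, once, and $1/d$, so $\det Q=d^{-d}$. Keeping only the
terms with $l=d$ shows that $|\varphi(\theta)|^2\le e^{-\gamma\|\theta\|_2^2}$ on
$[-\pi,\pi]^r$, with $\gamma=2/(\pi d)^2$. By Fourier inversion, for
$m\in\Lambda$,
\[
k^{r/2}\,\P(K-K'=m)=\frac1{(2\pi)^r}\int_{[-\pi\sqrt k,\pi\sqrt k]^r}
e^{-\mathrm i\sum_{j\le r}m_ju_j/\sqrt k}\,\big|\varphi(u/\sqrt k)\big|^{2k}\,du .
\]
The integrand is dominated by $e^{-\gamma\|u\|_2^2}$ and tends to
$e^{-u^\top Qu}$. So the left-hand side is bounded uniformly in $k$ and $m$, and
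for each $m$ it tends to
$(2\pi)^{-r}\pi^{r/2}(\det Q)^{-1/2}=d^{d/2}(4\pi)^{-r/2}$. By dominated
convergence, \eqref{eq:sum} tends to this constant times
$\sum_{m\in\Lambda}2^{-\|m\|_1/2}$.

On $\Lambda$ we have $\|m\|_1/2=\sum_j\max(m_j,0)$. The last sum is therefore the
constant term of $G^d$, where
\[
G(\zeta):=\sum_{l\in\mathbb Z}2^{-\max(l,0)}\zeta^l
=\frac{\zeta}{(2-\zeta)(\zeta-1)},\qquad 1<|\zeta|<2 .
\]
This term is the residue of $G(\zeta)^d/\zeta$ at $\zeta=1$, its only pole in
$|\zeta|<2$. Setting $\zeta=1+w$ and extracting the coefficient of $w^r$, we find
\begin{equation}\label{eq:lattice}
\sum_{m\in\Lambda}2^{-\|m\|_1/2}=[w^r]\,\frac{(1+w)^r}{(1-w)^{r+1}}
=\sum_{j=0}^r\binom rj\binom{r+j}j=D_r .
\end{equation}

ii) The same inversion, with $\varphi^k$ in place of $|\varphi|^{2k}$, gives
$\max_m\P(K=m)=O(k^{-r/2})$. By \eqref{eq:overlap},
\[
\vol(A\cap A'\cap A'')\le\sqrt{\vol(A\cap A')\vol(A\cap A'')}
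=2^{-k}\,2^{-\|K-K'\|_1/4}\,2^{-\|K-K''\|_1/4}.
\]
Given $K$, the last two factors are independent, and each has mean at most
$\max_m\P(K'=m)\sum_{l\in\Lambda}2^{-\|l\|_1/4}=O(k^{-r/2})$.
\end{proof}

\section{Proof of Proposition~\ref{prp:const}}\label{app:const}

We compute $J:=\int_He^{-\|y\|_1}\,dy$ in two ways. In polar coordinates,
\[
J=\frac{2\pi^{r/2}}{\Gamma(r/2)}\,\Gamma(r)\,\E\big[\|\Theta\|_1^{-r}\big]
=\pi^{r/2}(\log2)^r\,C(d).
\]
Parametrizing $H$ by its first $r$ coordinates shows that $J/\sqrt d$ is the
value at $0$ of the $d$-fold convolution of $e^{-|\cdot|}$. By Fourier inversion,
\[
J=\frac{\sqrt d}{2\pi}\int_{\mathbb R}\Big(\frac2{1+t^2}\Big)^d\,dt
=\frac{\sqrt d}{2^r}\binom{2r}r .
\]
This proves the formula for $C(d)$, and gives
$C_\star(d)/C(d)=(\sqrt d\log2)^rD_r/\binom{2r}r$. For $d=2$ the ratio is
$(3\log2)/\sqrt2>1$. For $d\ge3$ it exceeds $1$ because $\sqrt d\log2>1$ and
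$\binom{2r}r$ is the last term of the sum defining $D_r$. \qed

\section{Proof of Corollary~\ref{cor:imb}}\label{app:imb}

Put $w_1:=p'/p$, $w_0:=(1-p')/(1-p)$ and $c:=w_1\mu+w_0(1-\mu)$. By Bayes'
formula,
\[
f_{X'}=cf,\qquad \mu'=\frac{w_1\mu}c,\qquad 1-\mu'=\frac{w_0(1-\mu)}c .
\]
The function $c$ is Lipschitz and at least $\min(w_0,w_1)>0$. Hence $(X',Y')$
satisfies \textbf{(H0$'$)} and \textbf{(H1)}, and the first limit is
Theorem~\ref{th:mu} applied to this pair.

The function $g$ is smooth near $(p,\mu'(\x))$, and
$g(p,u)=w_0u/(w_1(1-u)+w_0u)$. With all functions evaluated at $\x$, we get
$g(p,\mu')=\mu$ and $\partial_ug(p,\mu')=c^2/(w_0w_1)$. The error
$\widehat p-p=O_{\P}(n^{-1/2})$ is negligible compared with $\sqrt{\tau_k/n'}$,
because $n'\le n$ and $\tau_k\to\infty$. The second limit then follows from the
delta method, since
\[
\Big(\frac{c^2}{w_0w_1}\Big)^2\,\frac{\mu'(1-\mu')}{cf}
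=\frac c{w_0w_1}\,v=\Big(\frac{1-\mu}{w_1}+\frac\mu{w_0}\Big)v=\rho\,v .
\]
\qed

\begin{thebibliography}{99}

\bibitem[Baake and Grimm(1997)]{baake1997}
M.~Baake and U.~Grimm.
Coordination sequences for root lattices and related graphs.
\emph{Zeitschrift f\"ur Kristallographie}, 212:253--256, 1997.

\bibitem[Biau(2012)]{biau2012}
G.~Biau.
Analysis of a random forests model.
\emph{Journal of Machine Learning Research}, 13:1063--1095, 2012.

\bibitem[Boucheron et~al.(2013)]{boucheron2013}
S.~Boucheron, G.~Lugosi and P.~Massart.
\emph{Concentration Inequalities: A Nonasymptotic Theory of Independence}.
Oxford University Press, 2013.

\bibitem[Breiman(2001)]{breiman2001}
L.~Breiman.
Random forests.
\emph{Machine Learning}, 45:5--32, 2001.

\bibitem[Breiman(2004)]{breiman2004}
L.~Breiman.
Consistency for a simple model of random forests.
Technical Report 670, University of California, Berkeley, 2004.

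\bibitem[Cattaneo et~al.(2023)]{cattaneo2023}
M.~D. Cattaneo, J.~M. Klusowski and W.~G. Underwood.
Inference with Mondrian random forests.
arXiv:2310.09702, 2023.

\bibitem[Conway and Sloane(1997)]{conway1997}
J.~H. Conway and N.~J.~A. Sloane.
Low-dimensional lattices VII: coordination sequences.
\emph{Proceedings of the Royal Society of London A}, 453:2369--2389, 1997.

\bibitem[Efron and Stein(1981)]{efron1981}
B.~Efron and C.~Stein.
The jackknife estimate of variance.
\emph{Annals of Statistics}, 9:586--596, 1981.

\bibitem[Klusowski(2021)]{klusowski2021}
J.~M. Klusowski.
Sharp analysis of a simple model for random forests.
In \emph{Proceedings of AISTATS}, 2021. arXiv:1805.02587.

\bibitem[Mayala et~al.(2024)]{mayala2024}
M.~Mayala, O.~Wintenberger, C.~Tillier and C.~Dombry.
Infinite random forests for imbalanced classification tasks.
arXiv:2408.01777, 2024.

\bibitem[Mayala et~al.(2025)]{mayala2025}
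M.~Mayala, E.~Scornet, C.~Tillier and O.~Wintenberger.
Asymptotic normality of infinite centered random forests -- application to
imbalanced classification.
arXiv:2506.08548, 2025.

\bibitem[Mentch and Hooker(2016)]{mentch2016}
L.~Mentch and G.~Hooker.
Quantifying uncertainty in random forests via confidence intervals and
hypothesis tests.
\emph{Journal of Machine Learning Research}, 17(26):1--41, 2016.

\bibitem[Neumeyer et~al.(2025)]{neumeyer2025}
N.~Neumeyer, J.~Rabe and M.~Trabs.
Asymptotic confidence bands for centered purely random forests.
arXiv:2511.13199, 2025.

\bibitem[Peng et~al.(2022)]{peng2022}
W.~Peng, T.~Coleman and L.~Mentch.
Rates of convergence for random forests via generalized U-statistics.
\emph{Electronic Journal of Statistics}, 16:232--292, 2022.

\bibitem[Richmond and Shallit(2009)]{richmond2009}
L.~B. Richmond and J.~Shallit.
Counting abelian squares.
\emph{Electronic Journal of Combinatorics}, 16:R72, 2009.

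\bibitem[Scornet(2016)]{scornet2016}
E.~Scornet.
Random forests and kernel methods.
\emph{IEEE Transactions on Information Theory}, 62:1485--1500, 2016.

\bibitem[Spitzer(1976)]{spitzer1976}
F.~Spitzer.
\emph{Principles of Random Walk}. Second edition, Springer, 1976.

\bibitem[Wager and Athey(2018)]{wager2018}
S.~Wager and S.~Athey.
Estimation and inference of heterogeneous treatment effects using random
forests.
\emph{Journal of the American Statistical Association}, 113:1228--1242, 2018.

\end{thebibliography}
\end{document}
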